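\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Reg}{\alpha\text{-}\mathrm{Regret}}
\newcommand{\pb}{\textsc{Pandora's Box}}

\title{Sharper Factors and Bounded Regret for Online Pandora's Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In online \pb{}, an adversary hides values in $n$ boxes in each of $T$ rounds.
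A learner pays for the boxes it opens and the values it selects, and is compared
with the best search order in hindsight. Gergatsouli and Tzamos gave efficient
approximately no-regret algorithms with factor $9.22$ for selecting one box,
about $195$ for $k$ boxes, and $O(\log k)$ for a basis of a rank $k$ matroid.

We lower these factors to $4$, $6.68$ and $(2+o(1))\ln k$. The total approximate
regret is bounded independently of $T$, even if the learner sees only the boxes
it opens. The last two factors are new in the offline problem as well. The first
is optimal, and under a variant of the Unique Games Conjecture so is the leading
constant of the third, among partially-adaptive learners. We also answer a
question of Gergatsouli and Tzamos: with unlimited computation, the optimal
factor is exactly $e/(e-1)$.

\section{Introduction}

Weitzman's \pb{} problem \cite{Wei79} models search when information is costly.
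The value in a box is learned only by paying to open it, and the searcher wants
a small total of opening costs and selected values. The selection may be one
box, $k$ boxes, or a basis of a matroid. Selecting one box when all values are
$0$ or $\infty$ is \textsc{Min Sum Set Cover} (MSSC).

Gergatsouli and Tzamos \cite{GT22} introduced a version with no prior, in which
the values change adversarially from round to round. Their benchmark is the best
\emph{partially-adaptive} strategy, which follows a fixed order but may use what
it sees to decide when to stop. The learner is asked to pay at most $\alpha$
times the benchmark, plus a regret term. This paper studies how small the factor
$\alpha$ can be.

\subsection{Our Results}

\begin{theorem}[Main theorem]\label{thm:main}
There are polynomial-time partially-adaptive learners that are
$\alpha$-approximate no regret with
\begin{itemize}
\item $\alpha=4$ for choosing $1$ box,
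\item $\alpha=6.68$ for choosing $k$ boxes, for every $k$,
\item $\alpha=2\ln k+2\ln(1+\ln k)+20$ for choosing a basis of a rank $k$ matroid.
\end{itemize}
For every $T$, their total expected $\alpha$-approximate regret is at most
$2\alpha^2n^3\ln n$ with full information and at most $24\alpha^2n^4\ln n$ in
the bandit setting. No bound on the values is needed.
\end{theorem}

We treat the \textbf{full information} setting in Section~\ref{sec:full} and the
\textbf{bandit} setting in Section~\ref{sec:bandit}. Section~\ref{sec:limits}
gives \textbf{limits on the factor}. Without a bound on running time, the optimal
factor is $e/(e-1)$ for all three problems. In polynomial time, a
partially-adaptive learner cannot achieve $(2-\varepsilon)\ln k$ for matroids,
assuming the hypothesis of Bansal and Khot \cite{BK09}. For $k$ boxes we do not
determine the optimal polynomial-time factor, which lies between $4$ and $6.68$.

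All three learners release the boxes at random times on a continuous clock, and
stop once the cheapest available selection costs at most a constant times the
clock. The main technical step is to bound the probability that a random set of
boxes contains no selection within a given \emph{total} budget
(Lemmas~\ref{lem:samplek} and~\ref{lem:samplem}). For $k$ boxes, we show that a
budget $\Lambda$ only discounts a fractional selection of value $v$ by the factor
$1-v/\Lambda$, however $v$ is spread over its boxes. Each rounding also saves an
additive constant per round. This saving pays for learning and exploration, and
is why the regret does not grow with $T$.

\subsection{Comparison with Previous Work}

The table lists the best factors we know of for arbitrary values.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $1$ box & $k$ boxes & matroid basis\\
\midrule
Online \cite{GT22} & $9.22$ & $\approx195$ & $O(\log k)$\\
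Offline \cite{BHZ25,CGTTZ20} & $4$ & $\approx195$ & $O(\log k)$\\
This paper, online & $4$ & $6.68$ & $(2+o(1))\ln k$\\
\bottomrule
\end{tabular}
\end{center}
Here $195$ is the factor $123.25$ in the analysis of \cite{CGTTZ20,GT22} times
their ski-rental loss $e/(e-1)$. The constant in their $O(\log k)$ is several
thousand.

From \cite{GT22} we keep the plan of relaxing, learning and rounding, and the
idea of exploring by opening every box. Their total regret grows as $T^{1/2}$
with full information and as $T^{2/3}$ in the bandit setting. Ours does not grow
with $T$, but has a larger polynomial dependence on $n$.

For one box, the offline factor went from $9.22$ \cite{CGTTZ20} to $4.43$
\cite{GT23}, and then to the optimal $4$ of Bansal, Huang and Zhu \cite{BHZ25}.
Our one-box rounding is their Poisson rounding with balanced stopping, and we use
the same form of stopping rule for the other constraints. For one box we add only
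the online guarantee and a short analysis that shows the additive saving.

Selecting $k$ boxes with values in $\{0,\infty\}$ is a case of generalized MSSC.
Its offline factor was reduced from $485$ \cite{BGK10} through several works,
including \cite{ISZ14,BBFT21,BZ26}, to the optimal $4$ of Sheng, Xu and Zhang
\cite{SXZ27}. That problem has no values to pay and no stopping decision, and we
do not improve its factor. We use the harmonic kernel and a tail bound of Bansal,
Batra, Farhadi and Tetali \cite{BBFT21}, and a configuration relaxation in the
style of \cite{ISZ14}. Lemma~\ref{lem:samplek} extends the knapsack-cover
argument of \cite{BGK10,BBFT21} to boxes with values.

\subsection{Related Work}

Online generalized MSSC was studied in \cite{FLPS20}, and online \pb{} with
independent stochastic values in \cite{GKSW24}. For matroids with values in
$\{0,\infty\}$, logarithmic offline factors follow from \cite{AG11}; see also
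\cite{GMS26}. Our learning step is standard. It runs one experts algorithm per
position, as in \cite{SG08}, with the estimates of label-efficient prediction
\cite{CLS05}.

\section{Preliminaries}\label{sec:prelim}

We write $a_+=\max\{a,0\}$ and $\ln_+a=(\ln a)_+$.

\subsection{Problem Definitions}

The boxes $[n]$, with $n\ge2$, form the ground set of a matroid of rank $k\ge1$,
given by an independence oracle. Choosing $1$ box or $k$ boxes is the case of a
uniform matroid. A \emph{scenario} is a vector $c\in[0,\infty]^n$ for which some
basis $B$ has finite value $c(B)=\sum_{i\in B}c_i$. Let
\[
V(S)=\min\{c(B):B\subseteq S\text{ is a basis}\},\qquad V_{\min}=V([n]),
\]
with $\min\emptyset=\infty$. An algorithm opens boxes one at a time and sees
their values. If it stops with the set $S$ open, it pays $|S|+V(S)$. It is
\emph{partially-adaptive} if it fixes its order, possibly at random, before
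opening any box.

An oblivious adversary fixes scenarios $c^1,\dots,c^T$. With \emph{full
information}, $c^\tau$ is revealed after round $\tau$. In the \emph{bandit}
setting, the learner sees only the boxes it opened.

\paragraph{The benchmark.} For a permutation $\pi$ of the boxes let
\[
\cost(\pi,c)=\min_{j\in[n]}\big(j+V(\{\pi_1,\dots,\pi_j\})\big),\qquad
\opt_T=\min_\pi\sum_{\tau=1}^T\cost(\pi,c^\tau).
\]
This benchmark always stops at the best moment. It is therefore at most the cost
of any partially-adaptive strategy, and of any fixed set of boxes. If
$\mathcal A(\tau)$ is the learner's cost in round $\tau$, its average
$\alpha$-approximate regret is
\[
\Reg(\mathcal A,T)=\frac1T\Big(\E\sum_{\tau=1}^T\mathcal A(\tau)-\alpha\,\opt_T\Big).
\]
The learner is \emph{$\alpha$-approximate no regret} if this is at most $o(1)$ as
$T\to\infty$.

\subsection{Relaxations}

\begin{definition}[Regular relaxation]
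Let $D$ be a product of probability simplices on $d_1,d_2,\dots$ coordinates,
with $\sum_j\ln d_j\le n\ln n$. Functions $f_c:D\to[V_{\min},\infty)$, one per
scenario, form a \emph{regular relaxation} if
\begin{enumerate}
\item every permutation $\pi$ has a vertex $x^\pi$ of $D$ with
$f_c(x^\pi)\le\cost(\pi,c)$ for all $c$;
\item for all $c$ and $x$ there is a \emph{gain vector} $g$, with entries in
$[0,n]$ and $\ip gx\le n$, such that $f_c(x)-f_c(x')\le\ip g{x'-x}$ for all
$x'\in D$.
\end{enumerate}
\end{definition}

Our efficient learners use
$D=\{x\in\mathbb R_{\ge0}^{n\times n}:\sum_ix_{it}=1\text{ for all }t\}$, where
$x_{it}$ is the extent to which box $i$ occupies position $t$. A
\emph{configuration} $(t,B)$ consists of a stopping position $t\in[n]$ and a
basis $B$ of finite value. Let $f_c(x)$ be the value of the following program
over probability distributions $\mu$ on configurations.
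\begin{equation}\label{lp}\tag{Relaxation}
\begin{aligned}
\min_\mu\quad&\E_\mu[t+c(B)]\\
\text{s.t.}\quad&\mu(t\le s,\ i\in B)\le\sum_{t'\le s}x_{it'},
&&i\in[n],\ s\in[n-1].
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:lp}
This relaxation is regular, $f_c(x)\ge1+V_{\min}$, and gain vectors can be
computed in polynomial time.
\end{lemma}

The proof is in Appendix~\ref{app:lp}.

\begin{definition}[Strict rounding]
A \emph{strict $\alpha$-approximate rounding} maps $x\in D$, without knowing $c$,
to a partially-adaptive strategy whose expected cost is at most
$\alpha f_c(x)-\frac12$ for every scenario $c$. Here $\alpha\ge1$.
\end{definition}

\section{Full Information Setting}\label{sec:full}

We first show that a strict rounding gives bounded total regret. Both feedback
settings use Algorithm~\ref{alg:learn}, and differ in the estimate $\hat g^\tau$.
Throughout, $g^\tau$ is the gain vector of $c^\tau$ at $x^\tau$.

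\begin{algorithm}[ht]
\caption{The learner $\mathcal A$, with step size $\eta$ and exploration
probability $\gamma$}\label{alg:learn}
\For{each round $\tau\in[T]$}{
In each simplex of $D$, set $x^\tau$ proportional to
$\exp(\eta\sum_{\tau'<\tau}\hat g^{\tau'})$, coordinatewise\;
With probability $\gamma$ open all boxes; otherwise play the rounding of $x^\tau$\;
Form an estimate $\hat g^\tau$ of $g^\tau$\;
}
\end{algorithm}

\begin{theorem}\label{thm:full}
Suppose a regular relaxation has a strict $\alpha$-approximate rounding. With
$\hat g^\tau=g^\tau$, $\gamma=0$ and $\eta=1/(2\alpha n^2)$,
\[
\Reg(\mathcal A,T)\le\frac{2\alpha^2n^3\ln n}{T}.
\]
\end{theorem}

\begin{proof}
We recall the exponential weights bound, valid whenever
$0\le\eta\hat g^\tau\le1$. Fix a simplex on $d$ coordinates, and let
$W_\tau=\sum_j\exp(\eta\sum_{\tau'<\tau}\hat g_j^{\tau'})$, summed over those
coordinates. Since $e^a\le1+a+a^2$ for $a\le1$,
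\[
\ln(W_{\tau+1}/W_\tau)\le\sum_jx_j^\tau\big(\eta\hat g_j^\tau+\eta^2(\hat g_j^\tau)^2\big).
\]
Also $\ln(W_{T+1}/W_1)\ge\eta\sum_\tau\hat g_j^\tau-\ln d$ for each $j$. Summing
over rounds and simplices gives, for every $\pi$,
\begin{equation}\label{eq:hedge}
\sum_\tau\ip{\hat g^\tau}{x^\pi-x^\tau}
\le\frac{n\ln n}\eta+\eta\sum_\tau\sum_jx_j^\tau(\hat g_j^\tau)^2,
\end{equation}
where $j$ now ranges over all coordinates.

Regularity gives $\sum_jx^\tau_j(g^\tau_j)^2\le n\ip{g^\tau}{x^\tau}\le n^2$.
Taking $\pi$ optimal, we get
$\sum_\tau f_{c^\tau}(x^\tau)\le\opt_T+(n\ln n)/\eta+\eta n^2T$. The expected
total cost is thus at most
\[
\alpha\,\opt_T+\frac{\alpha n\ln n}\eta+\alpha\eta n^2T-\frac T2,
\]
and the last two terms cancel.
\end{proof}

\subsection{Applications to \pb{}}

It remains to round \eqref{lp}. For real $s\ge0$ define
\[
X_i(s)=\begin{cases}\min\{1,\sum_{t\le s}x_{it}\}&s<n,\\1&s\ge n,\end{cases}
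\qquad H_i(s)=\int_0^s\frac{X_i(s')}{s'}\,ds'.
\]
Both vanish for $s<1$, and $H_i(s)\to\infty$ as $s\to\infty$.

\begin{algorithm}[ht]
\caption{Rounding, given nondecreasing functions $Z_i$ and a constant
$\lambda$}\label{alg:round}
Draw independent thresholds $\xi_i$ and set $R_i=\min\{s:Z_i(s)\ge\xi_i\}$\;
Open the boxes in order of $R_i$, so that $S_s=\{i:R_i\le s\}$ is open at clock
time $s$\;
Stop at $\sigma=\min\{s:V(S_s)\le\lambda s\}$\;
\end{algorithm}

Algorithm~\ref{alg:round} is partially-adaptive: the order does not depend on
$c$, and the stopping rule reads only opened boxes. We use the following
parameters.
\begin{center}
\begin{tabular}{llll}
\toprule
 & $Z_i(s)$ & $\xi_i$ & $\lambda$\\
\midrule
$1$ box & $2H_i(s)$ & exponential with mean $1$ & $2$\\
$k$ boxes & $\frac52H_i(s)$ & uniform on $(0,1)$ & $1$\\
matroid basis & $(LX_i(s)+2H_i(s))/u$ & exponential with mean $1$ & $2$\\
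\bottomrule
\end{tabular}
\end{center}
In the last row, $L=\ln(2k(1+\ln k))$, and a single $u\in(0,1]$ is drawn with
density $2u$, independently of the thresholds.

\begin{theorem}\label{thm:round}
For each of the three constraints, Algorithm~\ref{alg:round} has expected cost at
most $\alpha f_c(x)-1$, where $\alpha$ is the factor in
Theorem~\ref{thm:main}.\footnote{We describe the algorithms in exact real
arithmetic. Strictness needs a saving of only $\frac12$, and the other $\frac12$
absorbs the error of working with polynomially many bits.}
\end{theorem}

The proof is in Appendix~\ref{app:round}. Combined with Lemma~\ref{lem:lp} and
Theorem~\ref{thm:full}, it gives the first half of the main theorem.

\begin{corollary}[Full information]
Algorithm~\ref{alg:learn} achieves the three factors of Theorem~\ref{thm:main} in
polynomial time, with total $\alpha$-approximate regret at most
$2\alpha^2n^3\ln n$.
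\end{corollary}

\begin{remark}
Run the learner on $T$ independent samples from any distribution on scenarios,
and return its strategy from a uniformly random round. The expected cost is at
most $\alpha$ times the partially-adaptive optimum, plus $2\alpha^2n^3\ln n/T$.
So the factors carry over to the offline problem of \cite{CGTTZ20}.
\end{remark}

\section{Bandit Setting}\label{sec:bandit}

A round in which all boxes are opened reveals $c^\tau$. We set
$\hat g^\tau=g^\tau/\gamma$ in the exploration rounds of
Algorithm~\ref{alg:learn}, and $\hat g^\tau=0$ in the others.

\begin{theorem}\label{thm:bandit}
Suppose a regular relaxation has a strict $\alpha$-approximate rounding. With
$\gamma=1/(4n+2)$ and $\eta=\gamma/(4\alpha n^2)$,
\[
\Reg(\mathcal A,T)\le\frac{24\alpha^2n^4\ln n}{T}.
\]
\end{theorem}

\begin{proof}
Condition on the rounds before $\tau$, which fixes $x^\tau$ and $g^\tau$.
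Exploring costs $n+V_{\min}\le n+\alpha f_{c^\tau}(x^\tau)$. The expected cost of
round $\tau$ is therefore at most
\[
\alpha f_{c^\tau}(x^\tau)+\gamma n-\frac{1-\gamma}2=\alpha f_{c^\tau}(x^\tau)-\frac14.
\]
Moreover $\eta\hat g^\tau\le1$, $\E\hat g^\tau=g^\tau$, and
$\E\sum_jx^\tau_j(\hat g^\tau_j)^2\le n^2/\gamma$. Taking expectations in
\eqref{eq:hedge}, the expected total cost is at most
\[
\alpha\,\opt_T+\frac{\alpha n\ln n}\eta+\frac{\alpha\eta n^2T}\gamma-\frac T4
=\alpha\,\opt_T+4\alpha^2n^3(4n+2)\ln n.\qedhere
\]
\end{proof}

\begin{corollary}[Bandit]
Algorithm~\ref{alg:learn} achieves the three factors of Theorem~\ref{thm:main} in
polynomial time in the bandit setting, with total $\alpha$-approximate regret at
most $24\alpha^2n^4\ln n$.
\end{corollary}

\section{Limits on the Approximation Factor}\label{sec:limits}

\subsection{Unlimited Computation}

Gergatsouli and Tzamos \cite{GT22} asked how far their factors could be improved
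with unlimited computation. The answer is the ski-rental constant \cite{KMMO94}.
The link with ski rental is due to \cite{CGTTZ20}, and the stopping rule below is
a form of the delayed activation of \cite{BHZ25}.

\begin{theorem}
For every matroid there is a bandit learner with total
$\frac e{e-1}$-approximate regret $O(n^4\ln n)$. Conversely, for every
$\alpha<\frac e{e-1}$ and every $k$ there is an $n$ such that no learner is
$\alpha$-approximate no regret for choosing $k$ of $n$ boxes. The converse holds
for fully adaptive learners with full information, even against a benchmark whose
stopping rule reads only opened boxes.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $D$ be the simplex on the $n!$ permutations, and let
$f_c(x)=\sum_\pi x_\pi\cost(\pi,c)$. This relaxation is regular, with
$g_\pi=n+V_{\min}-\cost(\pi,c)$.

To round, draw $\pi\sim x$, and draw $\rho\in(0,1]$ with density $e^\rho/(e-1)$.
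Let $V_j=V(\{\pi_1,\dots,\pi_j\})$ and $M(\rho)=\min_j(j+\rho V_j)$. Stop at the
first $J$ with $\min_{j\le J}(j+\rho V_j)<J+1$, or at $J=n$ if there is none. Then
$J\le M(\rho)$, and every index attaining $M(\rho)$ is at most $J$. The function
$M$ is piecewise linear, with slope $V_j$ for the minimizing $j$. Hence the cost
is at most $M(\rho)+M'(\rho)$ for almost all $\rho$. Its mean is at most
\[
\int_0^1\frac{(e^\rho M(\rho))'}{e-1}\,d\rho=\frac{eM(1)-M(0^+)}{e-1}
\le\frac e{e-1}\cost(\pi,c)-\frac1{e-1}.
\]
The rounding is strict, so Theorem~\ref{thm:bandit} applies.

\emph{Lower bound.} First let $k=1$. Fix a large integer $b$, and put $n=b+1$ and
$q=1-1/b$. In each round $\tau$, draw an independent integer $J\ge1$ with
$\Pr[J>j]=q^j$. Box $J$, if it exists, has value $0$. All other boxes have value
$b+\tau/(T+1)$.

Fix the past and the learner's coins. Until it sees a $0$, the learner follows a
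fixed list of $m\ge1$ boxes. Any $j$ boxes miss $J$ with probability at least
$q^j$. Its expected cost in the round is thus at least
$\sum_{j=0}^{m-1}q^j+bq^m=b$.

The benchmark uses the order $1,\dots,n$. The first value is either $0$ or
identifies $\tau$. A stopping rule chosen in hindsight can therefore continue to
box $J$ if $J\le b$, and stop at once otherwise. It pays at most
$\min\{J,b\}+2$, whose mean is $b(1-q^b)+2=(1-1/e+o(1))b$. For large $b$, the
expected $\alpha$-approximate regret is a positive constant per round, so the
same holds for some fixed sequence of scenarios. For general $k$, add $k-1$ boxes
that always have value $0$. The learner still pays at least $b$ in expectation,
and the benchmark pays $k-1$ more.
\end{proof}

\subsection{Polynomial Time}

Say that a learner \emph{efficiently achieves} $\alpha$ if it runs in polynomial
time and has average $\alpha$-approximate regret at most
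$\mathrm{poly}(n)\,T^{-\Omega(1)}$.

Given a hypergraph and a distribution on its nonempty edges, the \emph{latency}
is the minimum, over vertex orders, of the expected position of the last vertex
of a random edge. Let $\mathsf H(\rho)$ be the statement that, given also a
number $Y\ge1$, it is NP-hard to distinguish latency at most $Y$ from latency at
least $\rho Y$. Bansal and Khot \cite{BK09} proved $\mathsf H(\rho)$ for all
$\rho<2$ under a variant of the Unique Games Conjecture, in the equivalent
language of precedence-constrained scheduling.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and let $\delta>0$.
\begin{enumerate}
\item No learner efficiently achieves $4-\delta$ for choosing $1$ box.
\item Suppose $\rho=1$ or $\mathsf H(\rho)$ holds. Then no partially-adaptive
learner efficiently achieves $(\rho-\delta)\ln k$ for all matroids of
sufficiently large rank $k$.
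\end{enumerate}
\end{theorem}

The first part is the known consequence of \cite{FLT04}. The second sharpens the
$\Omega(\log k)$ hardness of \cite{CGTTZ20} for partially-adaptive strategies,
and matches Theorem~\ref{thm:main} as $\rho\to2$. The proof is in
Appendix~\ref{app:hard}.

\appendix

\section{Proofs from Section~\ref{sec:prelim}}\label{app:lp}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Putting all mass on $t=n$ and a cheapest basis is always feasible, and every
configuration costs at least $1+V_{\min}$. If $x^\pi$ is the permutation matrix
of $\pi$, then the configuration attaining $\cost(\pi,c)$ is feasible. Hence
$f_c(x^\pi)\le\cost(\pi,c)$.

Let $p_{is}\ge0$ be the dual variables of the inequalities, and put
$g_{it}=\sum_{t\le s<n}p_{is}$. The dual maximizes $w-\ip gx$ subject to
\[
g_{i1}\ge\dots\ge g_{in}=0\ \text{ for all }i,\qquad
w\le t+\sum_{i\in B}(c_i+g_{it})\ \text{ for all configurations }(t,B).
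\]
Separation takes one minimum-weight basis computation for each $t$, so the
ellipsoid method finds an optimal $(w,g)$ in polynomial time.

The constraints with $t=n$ give $w\le n+V_{\min}$. Replacing each $g_{it}$ by
$\min\{g_{it},n\}$ therefore preserves feasibility, and it does not lower the
objective. After this change, $\ip gx=w-f_c(x)\le n$. The dual constraints do not
involve $x$, so weak duality gives
$f_c(x')\ge w-\ip g{x'}=f_c(x)-\ip g{x'-x}$.
\end{proof}

\section{Rounding against Partially-adaptive}\label{app:round}

Theorem~\ref{thm:round} follows from Lemmas~\ref{lem:one}, \ref{lem:k}
and~\ref{lem:matroid} below. Fix $x$ and $c$, and let $\mu$ be optimal in
\eqref{lp}. It is used only in the analysis. Write $v=c(B)$ and
$f=f_c(x)=\E_\mu[t+v]$. The constraints give, for all $s\ge1$,
\begin{align}
X_i(s)&\ge\mu(t\le s,\ i\in B),&\sum_iX_i(s)&\le s,\label{eq:X}\\
H_i(s)&\ge\E_\mu\big[\ln_+(s/t)\,\ind{i\in B}\big],&\sum_iH_i(s)&\le s-1.\label{eq:H}
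\end{align}
We have $1\le\sigma<\infty$ and $V(S_\sigma)\le\lambda\sigma$. Since $V(S_s)$ is
nonincreasing, $\sigma>s$ holds exactly when $V(S_s)>\lambda s$.

The first lemma converts clock time into opened boxes. Its second part is the
argument of \cite[Lemma~3.1]{SXZ27}.

\begin{lemma}\label{lem:count}
Let the $Z_i$ be deterministic and right-continuous, and let $Z=\sum_iZ_i$. With
exponential thresholds, $\E|S_\sigma|\le\E Z(\sigma)$. With uniform thresholds
and continuous $Z_i$, $\E|S_\sigma|\le\E Z(\sigma)+1$.
\end{lemma}

\begin{proof}
In the first case, $R_i$ is the first point of a Poisson process $\Pi_i$ with
mean function $Z_i$, and these processes are independent. The process
$\sum_i\Pi_i(s)-Z(s)$ is a martingale and $\sigma$ is a stopping time. Optional
stopping at $\min\{\sigma,m\}$, followed by monotone convergence in $m$, gives
$\E|S_\sigma|\le\E\sum_i\Pi_i(\sigma)=\E Z(\sigma)$.

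In the second case, let $\sigma_i=\min\{s:V(S_s\cup\{i\})\le\lambda s\}$. Then
$\sigma_i\le\sigma$, and $\sigma_i$ is independent of $\xi_i$. If $R_i<\sigma$
then $R_i<\sigma_i$, because $i\in S_{R_i}$. Hence
$\Pr[R_i<\sigma]\le\E Z_i(\sigma_i)\le\E Z_i(\sigma)$. The $R_i$ are almost
surely distinct, so at most one of them equals $\sigma$.
\end{proof}

\subsection{Choosing $1$ Box}

\begin{lemma}\label{lem:one}
For choosing $1$ box, Algorithm~\ref{alg:round} has expected cost at most $4f-2$.
\end{lemma}

\begin{proof}
For a configuration put $a=\max\{t,v/2\}$ and $r=v/(2a)\in[0,1]$. Define
\[
w(s)=\Pr[\sigma>s],\qquad
y(s)=\E_\mu\Big[\ind{t\le s}\Big(1-\frac v{2s}\Big)_+\Big]
=\E_\mu\Big[\ind{a\le s}\Big(1-\frac{ra}s\Big)\Big].
\]
By \eqref{eq:H},
\begin{equation}\label{eq:w}
w(s)=\exp\Big(-\sum_{i:\,c_i\le2s}2H_i(s)\Big)\le\exp\big(-\E_\mu[2\ln_+(s/a)]\big).
\end{equation}
In particular $w(s)=O(s^{-2})$, so $\E\sigma$ is finite.

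If the process $\Pi_i$ has a point at a time $s\le\sigma$ with $c_i\le2s$, then
$\sigma=s$ and $V(S_\sigma)\le c_i$. Almost surely there is at most one such
point over all $i$. Thus
$2\sigma-V(S_\sigma)\ge\sum_i\int_{(0,\sigma]}(2s-c_i)_+\,d\Pi_i(s)$. Taking
expectations and using \eqref{eq:X},
\[
\E[2\sigma-V(S_\sigma)]\ge\int_0^\infty w(s)\sum_i(2s-c_i)_+\frac{2X_i(s)}s\,ds
\ge4\int_0^\infty w(s)y(s)\,ds.
\]
Lemma~\ref{lem:count} and \eqref{eq:H} give $\E|S_\sigma|\le2\E\sigma-2$. So the
expected cost is at most $I-2$, where $I=4\int_0^\infty w(1-y)\,ds$.

For each configuration let $\zeta(s)=0$ for $s\le a$, and
$\zeta(s)=2\ln(s/a)-r(1-a/s)$ for $s\ge a$. Let $F=\E_\mu\zeta$. By \eqref{eq:w},
$w\le e^{-F}$. Since $se^{-F(s)}$ vanishes at $0$ and at $\infty$, we have
$\int_0^\infty e^{-F}(1-sF')\,ds=0$. Subtracting twice this identity, and using
$1+z\le e^z$,
\[
I\le4\int_0^\infty e^{-F}(1-y)\,ds=2\int_0^\infty e^{-F}(1+sF'-2y)\,ds
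\le2\int_0^\infty e^{-F+sF'-2y}\,ds.
\]
The last exponent is the $\mu$-average of a quantity that is $0$ for $s<a$, and
for $s>a$ equals
\[
-\zeta(s)+\Big(2-\frac{ra}s\Big)-2\Big(1-\frac{ra}s\Big)=r-2\ln(s/a).
\]
Jensen's inequality and $e^r\le1+(e-1)r$ now give
\[
I\le2\,\E_\mu[a+ae^r]\le\E_\mu[4a+(e-1)v]\le\E_\mu[4t+(e+1)v]\le4f.\qedhere
\]
\end{proof}

\subsection{Choosing $k$ Boxes}

We use the following tail bound.

\begin{lemma}[Theorem 5 of \cite{BBFT21}]\label{lem:tail}
Let $N$ be a sum of independent Bernoulli variables, and let $h\ge1$ be an
integer with $z=\E N/h\ge1$. Then $\Pr[N<h]\le e^{-z}(e/2)^{e^{1-z}}$.
\end{lemma}

By convexity of $y\mapsto(e/2)^y$ on $[0,1]$, this bound is at most the
decreasing function
\[
P(z)=e^{-z}+(e/2-1)\,e^{1-2z}.
\]
The next lemma turns this statement about counts into one about total value.

\begin{lemma}[Sampling within a budget]\label{lem:samplek}
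Let $B$ be a random $k$-set of finite value, with a random weight $\omega\ge0$.
Let $S$ contain each box $i$ independently with probability
$p_i\ge\min\{1,\E[\omega\,\ind{i\in B}]\}$. If $\Lambda>0$ and
\[
z=\E\big[\omega\,(1-c(B)/\Lambda)_+\big]\ge1,
\]
then $\Pr[V(S)>\Lambda]\le P(z)$.
\end{lemma}

\begin{proof}
We build a deterministic set $A$ of boxes with $p_i=1$, starting from
$A=\emptyset$. While $|A|<k$, let $\theta=(\Lambda-c(A))/(k-|A|)$ be the budget
per empty slot. If some $i\notin A$ has $p_i=1$ and $c_i\le\theta$, add it to
$A$; otherwise halt. Each addition keeps $c(A)\le\Lambda$ and, if a slot remains,
does not decrease $\theta$.

If $|A|$ reaches $k$, then $V(S)\le\Lambda$ almost surely. Otherwise let
$h=k-|A|$, and let $\theta$ be the final threshold. Then $0<\theta\le\Lambda/h$,
and every box of $A$ has value at most $\theta$. Let
$G=\{i\notin A:c_i\le\theta\}$. Every $i\in G$ has $p_i<1$, and hence
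$p_i\ge\E[\omega\,\ind{i\in B}]$.

Every $k$-set $B$ of finite value satisfies
\[
k\theta-c(B)=\sum_{i\in B}(\theta-c_i)\le\sum_{i\in A}(\theta-c_i)+\theta|B\cap G|
=k\theta-\Lambda+\theta|B\cap G|.
\]
Therefore $|B\cap G|\ge(\Lambda-c(B))_+/\theta\ge h\,(1-c(B)/\Lambda)_+$, and so
\[
\E|S\cap G|\ge\E\big[\omega\,|B\cap G|\big]\ge hz.
\]
If $|S\cap G|\ge h$, then $V(S)\le c(A)+h\theta=\Lambda$. By
Lemma~\ref{lem:tail}, this fails with probability at most $P(z)$.
\end{proof}

\begin{lemma}\label{lem:k}
For choosing $k$ boxes, Algorithm~\ref{alg:round} has expected cost at most
$6.68f-\frac32$.
\end{lemma}

\begin{proof}
Let $\beta=5/2$. For every configuration and every $s>0$,
\begin{equation}\label{eq:amgm}
(1-v/s)_+\,\ln_+(s/t)\ge\ln\frac s{t+v}.
\end{equation}
This is clear if $t+v\ge s$. Otherwise the weighted AM--GM inequality gives
\[
(t/s)^{1-v/s}\le(1-v/s)(t/s)+v/s\le(t+v)/s,
\]
and we take logarithms.

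Let $s_1=e^{1/\beta}f$ and $s\ge s_1$. By \eqref{eq:H}, we may apply
Lemma~\ref{lem:samplek} to $S_s$ with $\omega=\beta\ln_+(s/t)$ and $\Lambda=s$.
By \eqref{eq:amgm} and Jensen's inequality,
\[
z\ge\beta\,\E_\mu\ln\frac s{t+v}\ge\beta\ln\frac sf=1+\beta\ln\frac s{s_1}.
\]
Hence
\[
\Pr[\sigma>s]\le\frac1e\Big(\frac{s_1}s\Big)^\beta
+\Big(\frac12-\frac1e\Big)\Big(\frac{s_1}s\Big)^{2\beta}.
\]
Integrating over $s$,
\[
\E\sigma\le s_1\Big(1+\frac{1/e}{\beta-1}+\frac{1/2-1/e}{2\beta-1}\Big)
=e^{2/5}\Big(\frac98+\frac5{12e}\Big)f<1.907f.
\]
Lemma~\ref{lem:count} and \eqref{eq:H} give
$\E|S_\sigma|\le\beta(\E\sigma-1)+1$. As $V(S_\sigma)\le\sigma$, the expected
cost is at most $\frac72\E\sigma-\frac32\le6.68f-\frac32$.
\end{proof}

\subsection{Choosing a Matroid Basis}

The sampling lemma for matroids applies the Poisson clock argument of
\cite{CCPV07} to a truncation of $V$. The density $2u$ is a standard choice in
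$\alpha$-point scheduling; see \cite{SS97}.

\begin{lemma}\label{lem:samplem}
Let $\nu$ be a distribution on bases of value at most $m$, with marginals
$\nu_i$. Let $S$ contain each box $i$ independently with probability at least
$1-e^{-z\nu_i}$, where $z\ge0$. Then $\Pr[V(S)>\Lambda]\le2ke^{-z}$ for all
$\Lambda\ge2m>0$.
\end{lemma}

\begin{proof}
Define
\[
W(S)=\int_0^\Lambda\big(k-\operatorname{rank}\{i\in S:c_i\le\theta\}\big)\,d\theta.
\]
By the greedy algorithm, the same integral over $[0,\infty)$ equals $V(S)$. So
$W\le V$. The integrand is a nonincreasing nonnegative integer, so either
$W(S)=V(S)$ or $W(S)\ge\Lambda$. Thus $V(S)>\Lambda$ implies $W(S)\ge\Lambda$.

Since rank is monotone and submodular, $W$ is nonincreasing and supermodular. For
every $S$, and every $B$ in the support of $\nu$,
\[
\sum_{i\in B}\big(W(S)-W(S\cup\{i\})\big)\ge W(S)-W(S\cup B)\ge W(S)-m.
\]
Put $\phi=(W-m)_+$. Then
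$\phi(S)-\phi(S\cup\{i\})=\min\{\phi(S),\,W(S)-W(S\cup\{i\})\}$, so these
differences sum over $i\in B$ to at least $\phi(S)$. Averaging over $B$,
\[
\sum_i\nu_i\big(\phi(S)-\phi(S\cup\{i\})\big)\ge\phi(S).
\]
Let each box $i$ arrive independently at rate $\nu_i$, and let $A_y$ be the set
that has arrived by time $y$. The last inequality gives
$\frac d{dy}\E\phi(A_y)\le-\E\phi(A_y)$. Hence $\E\phi(A_z)\le k\Lambda e^{-z}$.
We can couple $S\supseteq A_z$, and Markov's inequality gives
\[
\Pr[V(S)>\Lambda]\le\Pr[\phi(A_z)\ge\Lambda/2]\le2ke^{-z}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:matroid}
Let $\ell=1+\ln k$. For choosing a matroid basis, Algorithm~\ref{alg:round} has
expected cost at most $(2\ln k+2\ln\ell+20)f-1$.
\end{lemma}

\begin{proof}
Let $m(u)=\min\{m:\mu(t+v\le m)\ge u\}$, so that $\int_0^1m(u)\,du=f$. Condition
on $u$ and write $m=m(u)$. Let $\nu$ be the law of $B$ under $\mu$, given
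$t+v\le m$. For $s\ge m$, \eqref{eq:X} gives $X_i(s)\ge u\nu_i$, and hence
$Z_i(s)\ge(L+2\ln(s/m))\nu_i$. Recall that $L=\ln(2k\ell)$.
Lemma~\ref{lem:samplem} with $\Lambda=2s$ yields
\[
\Pr[\sigma>s\mid u]\le\frac1\ell\Big(\frac ms\Big)^2\ \text{ for }s\ge m,
\qquad\text{so}\qquad\E[\sigma\mid u]\le\Big(1+\frac1\ell\Big)m(u).
\]
By \eqref{eq:X} and \eqref{eq:H}, $Z(s)\le(L+2)s/u$. Using Lemma~\ref{lem:count}
and $V(S_\sigma)\le2\sigma$, the expected cost is at most
\[
\Big(1+\frac1\ell\Big)\int_0^12u\Big(\frac{L+2}u+2\Big)m(u)\,du
\le\Big(1+\frac1\ell\Big)(2L+8)f.
\]
Finally, $2L+8\le2\ln k+2\ln\ell+9.5\le4(\ell-1)+9.5\le9.5\ell$. The cost is
therefore at most $(2\ln k+2\ln\ell+19)f$, and $f\ge1$.
\end{proof}

\section{Proofs from Section~\ref{sec:limits}}\label{app:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Consider an efficiently samplable distribution on scenarios with values in
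$\{0,\infty\}$, and let $C=\min_\pi\E\,\cost(\pi,c)\ge1$. Feed independent
samples to a partially-adaptive learner that efficiently achieves $\alpha$. For
any fixed $\varepsilon>0$, its expected average cost after polynomially many
rounds lies in $[C,(\alpha+\varepsilon)C]$. Its costs are almost surely finite,
hence at most $n$, so repeated simulation estimates this average. It therefore
suffices to prove NP-hard gaps for $C$.

For one box, every learner is in effect partially-adaptive on these scenarios,
since it sees only $\infty$ until it finds a $0$. The first part follows because
MSSC has an NP-hard gap of $4-\varepsilon$ for every $\varepsilon>0$
\cite{FLT04}.

For the second part, we compose the latency problem with the set cover gadget of
\cite{CGTTZ20}. Fix a small $\varepsilon>0$ and a SAT formula. Produce a
hypergraph on $h$ vertices whose latency is at most $Y$ if the formula is
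satisfiable, and at least $\rho Y$ otherwise. For $\rho=1$, use a single vertex
and $Y=1$.

The reduction of \cite[Corollary~1.5]{DS14} produces a set cover instance of size
$N$ and an integer $q$. If the formula is satisfiable, some cover has size at
most $q$. Otherwise every cover has size at least $(1-\varepsilon)q\ln N$. By
padding the formula before this reduction, we may assume
$N\ge(h/\varepsilon)^{1/\varepsilon}$. Take the disjoint union of
$r=\lceil h/\varepsilon\rceil$ copies of the instance. Call its universe $U$, so
$|U|\le rN$. Put $Q=rq$ and $K=\lceil rN/\varepsilon^2\rceil$.

\emph{The instance.} We use a partition matroid with $K$ parts for each vertex.
Every part has one box for each set of the set system, and a basis takes one box
from each part. The rank is $k=hK$, so $\ln k=(1+O(\varepsilon))\ln N$. To draw a
scenario, first draw an edge $E$. In each part that belongs to a vertex of $E$,
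draw an independent uniform element of $U$. The boxes whose sets contain it get
value $0$, and the others get $\infty$. In all remaining parts, every box gets
value $0$.

\emph{Satisfiable formulas.} Open one box in every part. Then go through the
vertices in an optimal latency order, and open a cover of size at most $Q$ in
each of their parts. This shows $C\le hK+KQY\le(1+\varepsilon)KQY$.

\emph{Unsatisfiable formulas.} Fix any order of the boxes. Say that a vertex
\emph{finishes} at the first step when, in at least $(1-\varepsilon)K$ of its
parts, the opened boxes cover $U$. The $j$th vertex to finish does so no earlier
than step $j(1-\varepsilon)^2KQ\ln N$.

Given $E$, consider the moment just before its last vertex finishes. More than
$\varepsilon K$ parts of that vertex do not yet hold a cover. Independently, each
of them has no opened $0$ with probability at least $1/|U|$. So the probability
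that a basis of value $0$ is already open is at most
$e^{-\varepsilon K/|U|}\le e^{-1/\varepsilon}\le\varepsilon$. In the finishing
order, the last vertex of $E$ has expected position at least $\rho Y$. Hence
\[
C\ge(1-\varepsilon)^3\rho\,KQY\ln N.
\]
The two cases differ by a factor $(1-O(\varepsilon))\rho\ln k$. Taking
$\varepsilon$ small compared with $\delta$ completes the proof.
\end{proof}

\end{document}
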